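# A Short Proof of the Scalarization Theorems for ϵ-Strong Efficiency in Ordered Linear Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give short proofs of the two linear scalarization theorems of Zhou, Yang and Chen for set-valued optimization in a real linear space ordered by a cone with a base. First, if the cone has nonempty algebraic interior and the shifted objective map is generalized cone subconvexlike, then every ϵ-strongly efficient element is ϵ-optimal for a functional that is uniformly positive on the base. The proof consists of one inequality and the separation theorem. The condition on the interior is implicit in the original proof, and an example shows that it cannot simply be omitted. Second, the converse for an order-bounded base follows from a direct estimate, with no convexity assumption on the objective map.

**Key words:** *ϵ-strong efficiency, ordered linear spaces, set-valued maps, linear scalarization*

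**Mathematics Subject Classification:** *90C26, 90C29, 90C30*

## 1 Introduction

A basic question about any notion of proper efficiency is whether its solutions can be found by minimizing linear functionals. Borwein and Zhuang [2] treated this question for super efficiency. Cheng and Fu [3] generalized that notion to strong efficiency in locally convex spaces and gave a scalar characterization. Approximate solutions of set-valued problems were studied by Rong and Wu [8]. For linear spaces without a topology, ϵ-Henig and ϵ-super efficiency were investigated in [12] and [10], and a general way of transferring topological results to this setting is described in [7].

Zhou, Yang and Chen [11] defined ϵ-strong efficiency in ordered linear spaces. Their main result is its linear scalarization, which has a necessity part [11, Theorem 4.5] and a sufficiency part [11, Theorem 4.7]. To the best of our knowledge, theirs is the only published proof. For necessity, they first show that a boundedness property survives the addition of the ordering cone, using a seminorm topology and an argument with sequences [11, Proposition 3.6]. They then apply a decomposition theorem for functionals from [6], a characterization of subconvexlikeness from [9], and the separation theorem. For sufficiency, they use a perturbation argument in the dual space and apply the decomposition theorem twice.

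We prove both parts from the definitions and the separation theorem alone. Let $C$ be the ordering cone, $B$ its base, and $D$ the cone generated by the shifted image. Evaluating one positive functional on a sum $d+c+b$ shows that $D+C+B$ stays away from the origin. The term $c$ needs no separate treatment, because it can only increase the value. Separation then gives the scalarizing functional. The converse is an estimate on one explicit set.

The general pattern is classical in the theory of super efficiency and Henig efficiency (see [2, 3, 12]): one separates the generated cone from a neighborhood of $-B$, and uses boundedness of the base for the converse. A separation of this kind is also the last step of the necessity proof in [11], and the set $D\cap(U-C)$ used below comes from the definition of super efficiency in [2]. Our contribution is to reach the separation step directly, without an auxiliary topology, a decomposition of functionals, or a passage through Henig's dilating cones.

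Two hypotheses of [11] turn out to be unnecessary: $B^{bd}\neq\emptyset$ in the necessity part, and subconvexlikeness in the sufficiency part. On the other hand, we state explicitly in the necessity part that $C$ has nonempty algebraic interior. The proof in [11] uses this through its Remark 4.2, and without it the statement is false (Example 4.6).

Section 2 fixes the notation. Section 3 contains the two estimates, stated for an arbitrary set. Section 4 derives the scalarization theorems.

## 2 Preliminaries

Throughout, $X$ and $Y$ are real linear spaces, $Y^*$ is the algebraic dual of $Y$, and $C\subseteq Y$ is a nontrivial pointed convex cone. For a nonempty set $K\subseteq Y$, put $\operatorname{cone}(K):=\{\lambda k\mid \lambda\ge0,\ k\in K\}$. A set is *order-bounded* if it lies in an order interval $[a,b]:=(a+C)\cap(b-C)$. We write $Y^{bd}$ for the set of $f\in Y^*$ that are bounded on every order interval.

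**Definition 2.1** (see [1])**.** The *algebraic interior* and the *vector closure* of $K\subseteq Y$ are
$$\operatorname{cor}(K):=\{y\in K\mid \text{for each } z\in Y,\ y+\lambda z\in K \text{ for all small }\lambda>0\},$$
$$\operatorname{vcl}(K):=\{y\in Y\mid \text{for some } z\in Y,\ y+\lambda z\in K \text{ for arbitrarily small }\lambda>0\}.$$

Taking $z=0$ gives $K\subseteq\operatorname{vcl}(K)$. Letting $\lambda\to0$ shows that a linear functional which is nonnegative on $K$ is nonnegative on $\operatorname{vcl}(K)$.

For brevity, a *disk* will mean a balanced, absorbent and convex set, that is, a convex set $U$ with $U=-U$ and $0\in\operatorname{cor}(U)$. Positive multiples and finite intersections of disks are disks. So is $\{y\mid |f(y)|\le1\}$ for each $f\in Y^*$.

**Definition 2.2** ([12])**.** A nonempty convex set $B$ is a *base* of $C$ if $C=\operatorname{cone}(B)$ and $0\notin B+V$ for some disk $V$.

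We fix a base $B$ of $C$ and put
$$B^{st}:=\{f\in Y^*\mid \inf\nolimits_B f>0\},\qquad B^{bd}:=B^{st}\cap Y^{bd}.$$

The only outside result we need is the basic separation theorem [5, Theorem 3.14]: if $W$ and $E$ are disjoint nonempty convex sets and $\operatorname{cor}(W)\ne\emptyset$, then $\sup_W g\le\inf_E g$ for some nonzero $g\in Y^*$. When $W$ is a disk, this supremum is positive and finite. Dividing by it gives the following form.

**Lemma 2.3.** *If a nonempty convex set $E\subseteq Y$ is disjoint from a disk, then some $g\in Y^*$ satisfies $g\ge1$ on $E$.*

**Remark 2.4.** We always have $B^{bd}=B^{st}\neq\emptyset$. Indeed, $B$ is disjoint from the disk in Definition 2.2, so $B^{st}\ne\emptyset$ by Lemma 2.3. Each $f\in B^{st}$ is nonnegative on $C$, and therefore lies between $f(a)$ and $f(b)$ on $[a,b]$.

## 3 ϵ-Strongly Efficient Points

In this section, $K\subseteq Y$, $\bar y\in K$, $\epsilon\in C$ and
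$$D:=\operatorname{cone}(K+\epsilon-\bar y).$$
Neither $K$ nor $D$ is assumed to be convex.

**Definition 3.1** ([11])**.** The point $\bar y$ is an *ϵ-strongly efficient point* of $K$, written $\bar y\in\epsilon\text{-GE}(K,B)$, if for each $f\in Y^{bd}$ there are disks $U$ and $V$ such that $f$ is bounded on
$$\operatorname{vcl}(D)\cap\bigl(U-\operatorname{cone}(V+B)\bigr).\tag{3.1}$$

**Proposition 3.2.** *If $\bar y\in\epsilon\text{-GE}(K,B)$, then $D+C+B$ is disjoint from some disk $W$.*

*Proof.* By Remark 2.4 and scaling, choose $f\in B^{bd}$ with $f\ge3$ on $B$. Then $f\ge0$ on $C$. Take $U$ and $V$ as in Definition 3.1. Since $0\in V$, the set (3.1) contains $D\cap(U-C)$. Hence $f\ge-\alpha$ on $D\cap(U-C)$ for some $\alpha>0$. Define the disk
$$W:=\{w\in Y\mid \alpha w\in U,\ |f(w)|\le1\}.$$
Suppose that $w=d+c+b\in W$ with $d\in D$, $c\in C$ and $b\in B$. Then $\alpha d=\alpha w-\alpha(c+b)\in D\cap(U-C)$, so $f(d)\ge-1$. This gives the contradiction
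$$1\ge f(w)=f(d)+f(c)+f(b)\ge-1+0+3.\qquad\square$$

**Theorem 3.3.** *Assume that every $f\in Y^{bd}$ is bounded on $B$, as is the case when $B$ is order-bounded. If some $g\in B^{st}$ is nonnegative on $K+\epsilon-\bar y$, then $\bar y\in\epsilon\text{-GE}(K,B)$.*

*Proof.* Scale $g$ so that $g\ge2$ on $B$. It is nonnegative on $D$, hence on $\operatorname{vcl}(D)$. Given $f\in Y^{bd}$, take
$$U=V:=\{y\in Y\mid |f(y)|\le1,\ |g(y)|\le1\}.$$
Write a point of (3.1) as $y=u-\lambda(v+b)$ with $u,v\in U$, $b\in B$ and $\lambda\ge0$. Then
$$0\le g(y)=g(u)-\lambda\bigl(g(v)+g(b)\bigr)\le1-\lambda.$$
Thus $\lambda\le1$, and so $|f(y)|\le2+\sup_B|f|<\infty$. $\square$

## 4 Scalarization

Let $A\subseteq X$ be nonempty, let $F:A\rightrightarrows Y$ be a set-valued map, and put $F(A):=\bigcup_{x\in A}F(x)$.

**Definition 4.1** ([4])**.** The map $F$ is *generalized $C$-subconvexlike* on $A$ if $\operatorname{cone}(F(A))+\operatorname{cor}(C)$ is convex.

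We compare the problem
$$\text{(VP)}\qquad \operatorname{Min}\ F(x)\quad\text{subject to}\quad x\in A$$
with its scalarizations by functionals $g\in Y^*\setminus\{0\}$,
$$\text{(VP)}_g\qquad \operatorname{Min}\ g(F(x))\quad\text{subject to}\quad x\in A.$$
Fix $\epsilon\in C$, $\bar x\in A$ and $\bar y\in F(\bar x)$. We use Section 3 with $K=F(A)$, so that $D=\operatorname{cone}(F(A)+\epsilon-\bar y)$.

**Definition 4.2** ([11])**.** The pair $(\bar x,\bar y)$ is an *ϵ-strongly efficient element* of (VP) if $\bar y\in\epsilon\text{-GE}(F(A),B)$.

**Definition 4.3** ([8])**.** The pair $(\bar x,\bar y)$ is an *ϵ-optimal element* of $\text{(VP)}_g$ if $g(\bar y)\le g(y)+g(\epsilon)$ for all $y\in F(A)$, that is, if $g\ge0$ on $F(A)+\epsilon-\bar y$.

We begin with the necessity part, [11, Theorem 4.5].

**Theorem 4.4.** *Assume that $\operatorname{cor}(C)\ne\emptyset$ and that $F+\epsilon-\bar y$ is generalized $C$-subconvexlike on $A$. If $(\bar x,\bar y)$ is ϵ-strongly efficient for* (VP)*, then it is ϵ-optimal for $\text{(VP)}_g$ for some $g\in B^{st}$.*

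*Proof.* The set $(D+\operatorname{cor}(C))+B$ is a sum of two nonempty convex sets, and it is disjoint from a disk by Proposition 3.2. By Lemma 2.3, some $g\in Y^*$ is at least $1$ on it. Fix $e\in\operatorname{cor}(C)$. Since $\mu e\in\operatorname{cor}(C)$ for all $\mu>0$, evaluating $g$ at $d+\mu e+b$ and letting $\mu\to0$ gives
$$g(d)+g(b)\ge1,\qquad\forall d\in D,\ \forall b\in B.\tag{4.1}$$
Taking $d=0$ shows that $g\in B^{st}$. Replacing $d$ by $\lambda d$ and letting $\lambda\to\infty$ shows that $g\ge0$ on $D$, which contains $F(A)+\epsilon-\bar y$. $\square$

**Remark 4.5.** In [11], subconvexlikeness is used to ensure that
$$M:=\operatorname{vcl}(\operatorname{cone}(F(A)+C+\epsilon-\bar y))$$
is convex. Theorem 4.4 remains true, even when $\operatorname{cor}(C)=\emptyset$, if its first sentence is replaced by the assumption that $M$ is convex.

To see this, take $W$ from Proposition 3.2. We have $M\subseteq\operatorname{vcl}(D+C)\subseteq D+C+\frac12W$, where the second inclusion holds because $\frac12W$ is absorbent. Since $\frac12W-\frac12W=W$, the convex set $M+B$ is disjoint from $\frac12W$. As $D\subseteq M$, Lemma 2.3 gives (4.1), and the proof ends as before.

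If $\operatorname{cor}(C)=\emptyset$, the set in Definition 4.1 is empty, so every map satisfies that definition. The next example shows that this vacuous case must be excluded from Theorem 4.4, and likewise from [11, Theorem 4.5].

**Example 4.6.** Let $Y=\mathbb R^2$, $C=\{0\}\times[0,\infty)$ and $B=\{(0,1)\}$. Let $A=X=\mathbb R$, $F(x)=\{(x,-|x|)\}$, $\bar x=0$ and $\epsilon=\bar y=(0,0)$. Then $\operatorname{cor}(C)=\emptyset$ and $\operatorname{vcl}(D)=D=F(A)$.

Take $U=V=[-\frac14,\frac14]^2$. If $(x,-|x|)=u-\lambda(v+(0,1))$ with $u,v\in U$ and $\lambda\ge0$, then the two coordinates give
$$\frac{3\lambda-1}{4}\le|x|\le\frac{1+\lambda}{4}.$$
Hence $\lambda\le1$ and $|x|\le\frac12$. So (3.1) is bounded, and $(\bar x,\bar y)$ is ϵ-strongly efficient. However, every linear $g$ that is nonnegative on $F(A)$ satisfies $-2g(0,1)=g(1,-1)+g(-1,-1)\ge0$, and so $g\notin B^{st}$.

The last theorem contains the sufficiency part, [11, Theorem 4.7]. It requires nothing of $F$ or of $\operatorname{cor}(C)$.

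**Theorem 4.7.** *Assume that $B$ is order-bounded or, more generally, that every $f\in Y^{bd}$ is bounded on $B$. If $(\bar x,\bar y)$ is ϵ-optimal for $\text{(VP)}_g$ for some $g\in B^{st}$, then it is ϵ-strongly efficient for* (VP)*.*

*Proof.* By Definition 4.3, $g\ge0$ on $F(A)+\epsilon-\bar y$. Apply Theorem 3.3 with $K=F(A)$. $\square$

## 5 Conclusions

The scalarization theorems of [11] reduce to the estimates in Proposition 3.2 and Theorem 3.3, together with the separation theorem. The proofs also show where each hypothesis acts. Convexity of $D+\operatorname{cor}(C)$, with $\operatorname{cor}(C)\neq\emptyset$, is used only to separate. Boundedness of the base is used only in the last line of the converse. For necessity, ϵ-strong efficiency enters only through a lower bound for a single functional of $B^{bd}$ on $D\cap(U-C)$.
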